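\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\core}{core}

\title{Optimal Transport with Small Treewidth in Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider optimal transport (OT) between two distributions on $n$ points, for a cost matrix $C=AA^\top$ with entries in $[0,1]$, where $A$ has treewidth $\tau$. [Song and Zhou 2023] compute an $\epsilon$-approximate plan in $\wt{O}(\epsilon^{-2}n\tau)$ time, and the latest minimum-cost flow algorithms bring this down to $n\tau\log^{O(1)}(n/\epsilon)$. For $C$ stored in sparse triangular form, we give an algorithm with expected running time $O(n)+\wt{O}(\epsilon^{-2}\tau^2)$, which can be polynomially smaller than the input size. For $\tau\le n^{c}$, where $c>0$ is a small constant, we also compute an \emph{exactly} optimal plan for real data in $O(n\tau)$ expected time, with no logarithmic factor, once the marginals are roughly sorted. Finally, we prove a lower bound of $\Omega(n+\min\{n\tau,\epsilon^{-2}\tau^2\})$. Our algorithms match it up to logarithmic factors for all $\tau$ and, sorting aside, up to a constant factor for $\tau\le n^{c}$.
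\end{abstract}

\newpage
{\hypersetup{linkcolor=black}\tableofcontents}
\newpage

\section{Introduction}

Optimal transport compares two distributions by the cheapest way of moving one onto the other. It is a common loss function in machine learning and computer vision, where the number of points $n$ is large. Cuturi \cite{c13} popularized Sinkhorn's algorithm for this task. That algorithm reaches additive error $\epsilon$ in $\wt{O}(\epsilon^{-3}n^2)$ time by \cite{anr17}, and in $\wt{O}(\epsilon^{-2}n^2)$ time by \cite{dgk18}. Going below $n^2$ calls for structure in the cost matrix.

Song and Zhou \cite{sz23} studied nonnegative costs $C=AA^\top$ where $A$ has treewidth $\tau$. Such a matrix has $O(n\tau)$ nonzero entries. They perform a Sinkhorn iteration in $O(n\tau)$ time, for a total of $O(\epsilon^{-2}n\tau\|C\|_\infty^2\log n)$.

More is possible with today's tools. A routine segment-tree construction (see Lemma~\ref{lem:flow}) turns the problem into a minimum-cost flow with $O(n\tau\log n)$ arcs. The solvers of \cite{ckl22,w26} then give high accuracy, the latter in $n\tau\log^{O(1)}(n/\epsilon)$ time. We regard this bound as the state of the art. It is close to the size of the input, which leads to the question
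\begin{center}
{\it Must an algorithm read all of $C$? When it must, is linear time enough?}
\end{center}
We show that at moderate accuracy most of $C$ is irrelevant, and that for small treewidth linear time suffices even for the exact problem. Table~\ref{tab:history} summarizes the bounds.

\begin{table}[!ht]
\centering
\begin{tabular}{|l|l|l|l|}\hline
{\bf References} & {\bf Method} & {\bf Error} & {\bf Time Complexity}\\ \hline
\cite{dgk18} & Sinkhorn & $\epsilon>0$ & $\epsilon^{-2}n^2\log n$\\ \hline
\cite{sz23} & Sinkhorn & $\epsilon>0$ & $\epsilon^{-2}n\tau\log n$\\ \hline
via \cite{o93} & Min-cost flow & $0$ & $n^2\tau\log^2 n$\\ \hline
via \cite{ckl22} & Min-cost flow & $\epsilon>0$ & $(n\tau)^{1+o(1)}\log^{O(1)}(1/\epsilon)$\\ \hline
via \cite{w26} & Min-cost flow & $\epsilon>0$ & $n\tau\log^{O(1)}(n/\epsilon)$\\ \hline
Theorem~\ref{thm:approx} & Kernel & $\epsilon>0$ & $n+N\tau\log^{O(1)}(\tau/\epsilon)$\\ \hline
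Theorem~\ref{thm:combined} & Kernel and sweep & $\epsilon\ge0$ & $n+N\tau+\tau^{O(1)}+T_{\rm sort}$\\ \hline
Theorem~\ref{thm:lower} & Lower bound & $\epsilon\ge0$ & $\Omega(n+N\tau)$\\ \hline
\end{tabular}
\caption{Bounds for $\|C\|_\infty=1$ and $\epsilon\le 1/20$. Here $N=\min\{n,\epsilon^{-2}\tau\}$, and $T_{\rm sort}$ is as in Theorem~\ref{thm:main}.}
\label{tab:history}
\end{table}

\subsection{Our Result}

We take $C$ to be stored as a sparse triangular matrix in an elimination order (Definition~\ref{def:elim}).

\begin{theorem}[Combination of Theorems~\ref{thm:approx}, \ref{thm:combined} and \ref{thm:lower}]\label{thm:main}
Let $C=AA^\top\in\R_+^{n\times n}$, where $A$ has treewidth at most $\tau$ and $1\le\tau<n$. For $0\le\epsilon\le\|C\|_\infty$, put
\begin{align*}
\eta:=\epsilon/\|C\|_\infty,\qquad N:=\min\{n,\tau/\eta^2\},
\end{align*}
with $N=n$ if $\epsilon=0$.
\begin{enumerate}
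\item If $\epsilon>0$, an $\epsilon$-approximate plan can be computed in expected time
\begin{align*}
O(n+N\tau\log^{O(1)}(2\tau/\eta)).
\end{align*}
\item For every $\epsilon\ge0$, an $\epsilon$-approximate plan can be computed in expected time
\begin{align*}
O(n+N\tau+\tau^{O(1)})+T_{\rm sort}.
\end{align*}
Here $T_{\rm sort}=O(n)$ if $\eta\ge n^{-O(1)}$, or if the marginals are floating-point numbers with $O(\log n)$-bit exponents. In all cases $T_{\rm sort}=O(n\log n)$.
\item If $\eta\le1/20$, every algorithm that finds an $\epsilon$-approximate plan with probability $2/3$ reads $\Omega(n+N\tau)$ input entries in the worst case.
\end{enumerate}
\end{theorem}

Both algorithms are always correct and meet the marginals exactly. They return a sparse matrix plus a matrix of rank at most two; the plan in \cite{sz23} is also implicit. For $\epsilon=0$ the plan is an explicit sparse matrix.

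Part 1 improves on the state of the art by a polynomial factor when $\tau=n^{\Omega(1)}$ and $\tau/\eta^2=n^{1-\Omega(1)}$. For example, with $\tau=n^{0.4}$ and $\eta=n^{-0.05}$ it takes $O(n)$ time, against $\wt{O}(n^{1.4})$ by minimum-cost flow and $\wt{O}(n^{1.5})$ in \cite{sz23}. Part 2 covers high accuracy, where Part 3 rules out a polynomial gain. It removes the logarithmic factors and all dependence on the precision. The solver behind it (Theorem~\ref{thm:exact}) works for every nonnegative cost matrix whose support has small degeneracy.

Two limitations should be noted. The exponent in $\tau^{O(1)}$ is very large (our unoptimized proof gives $2400$), so Part 2 is an asymptotic result for small treewidth, such as $\tau=n^{o(1)}$. Part 1 has no such term. Also, both algorithms need $C\ge0$, which is part of the problem as posed in \cite[Definition 2.5]{sz23}.

\subsection{Related Work}

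\paragraph{OT Problems}
For dense costs, \cite{lmr19} give a combinatorial algorithm with running time $O(n^2/\eta+n/\eta^2)$. The closest relatives of our exact algorithm concern the transportation problem with $n$ sources and only $k$ sinks. For fixed $k$, prune-and-search solves it in linear time \cite{z84}, with at least exponential dependence on $k$. Brenner \cite{b08} obtains $O(nk^2(\log n+k\log k))$. Tokuyama and Nakano \cite{tn92} obtain $O(nk)$ by randomization when $n>k^5\log^3k$ and the ratio between supplies is polynomially bounded. We borrow two ideas from this line of work: solving a random sample first, and ranking the sources by their cost difference for each pair of sinks. In our problem both sides are large, the vertices that act as sinks are not known in advance, and the masses are arbitrary reals.

Two other ingredients adapt known ideas. Covering the complement of a sparse graph by a few random cliques goes back to Alon \cite{a86}. Our predictor is a halving algorithm in the sense of mistake-bounded learning \cite{l88}. Positive semidefiniteness was used to avoid reading a matrix, for a different problem, in \cite{mw17}.

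\paragraph{Treewidth Problems}
Small treewidth speeds up linear programming \cite{dly21} and minimum-cost flow \cite{dy23}. These results do not apply directly here, because zero entries of $C$ are usable routes, so the transport network is complete bipartite. Graph structure has also been used for multimarginal OT \cite{ab20} and for Sinkhorn iterations with shortest-path costs \cite{clps26}. Those cost models differ from ours.

\subsection{Technique Overview}

\paragraph{Kernel}
The rows of $A$ split into $\tau+1$ orthogonal families, so each row of $C$ has $\ell_2$ norm at most $\sqrt{\tau+1}\|C\|_\infty$. Hence points of mass $O(\eta^2/\tau)$ can be served in proportion to their masses at cost $O(\epsilon)$, without reading their costs. Only $O(N)$ points remain.

\paragraph{Exact algorithm}
We route all zero entries of $C$ through a few relay nodes. Since the support of $C$ has no large biclique, every optimal flow in the resulting network consists of a small \emph{core} with leaves attached. The task is to find the parent of each leaf. We show that an almost correct guess of the parents can be wrong only on a small set of \emph{guards}, computable in linear time.

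We sweep through the points in blocks, from heavy to light, replacing the lighter blocks by a random sample. The solution of this smaller problem is almost correct on the current block, so every non-guard can be assigned for good. Solving each block recursively would be too slow. Instead we \emph{predict} the parents by a knockout tournament and recurse only on the guards of the prediction. When this fails we pay for the whole block, but we also discover a core node or advance one of a few binary searches. Therefore few blocks fail.

\paragraph{Roadmap.}
Section~\ref{sec:pre} fixes the model. Section~\ref{sec:kernel} proves Part 1 of Theorem~\ref{thm:main}. Section~\ref{sec:structure} studies optimal flows, and Section~\ref{sec:exact} uses their structure to prove Part 2. Section~\ref{sec:lower} proves Part 3.

\section{Preliminary}\label{sec:pre}

We write $[n]=\{1,\dots,n\}$ and $\|C\|_\infty=\max_{i,j}|C_{i,j}|$, and $\nnz(C)$ is the number of nonzero entries of $C$. We assume $C\ne0$. Arithmetic and comparisons on reals have unit cost, as do the usual operations on $O(\log n)$-bit integers and drawing a uniformly random index. The parameters $\eta$ and $N$ are those of Theorem~\ref{thm:main}.

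\subsection{Problem Formulation}

\begin{definition}
For probability vectors $r,c$, a \emph{plan} is a matrix $X\ge0$ with $X\mathbf{1}=r$ and $X^\top\mathbf{1}=c$. Let $\OPT$ be the minimum of $\langle C,X\rangle$ over all plans. A plan is \emph{$\epsilon$-approximate} if $\langle C,X\rangle\le\OPT+\epsilon$.
\end{definition}

Rows and columns are called \emph{terminals}. The \emph{mass} $w_a$ of a terminal $a$ is its entry in $r$ or $c$. Input terminals of mass zero may be deleted.

\subsection{Treewidth preliminaries}

\begin{definition}[Treewidth]
The treewidth of $A$ is the treewidth of the graph on the rows of $A$ in which two rows are adjacent if some column is nonzero in both.
\end{definition}

This is the convention of \cite{dly21}. Definition 2.9 of \cite{sz23} is worded in terms of columns, but the properties used there, sparsity of the columns of $A$ and of $AA^\top$, are those of the row graph. Every subgraph of a graph of treewidth $\tau$ has a vertex of degree at most $\tau$, so $C=AA^\top$ can be stored as follows.

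\begin{definition}[Elimination form]\label{def:elim}
The indices are numbered so that each $i$ has at most $\tau$ nonzero entries $C_{i,j}$ with $j>i$. For each $i$ we are given $C_{i,i}$ and the list of these entries.
\end{definition}

\begin{remark}
Any order in which the Cholesky factor has $\tau$ structural nonzeros per column, as in \cite{sz23}, has this property. An arbitrary list of the nonzeros can be converted once in $O(n+\nnz(C))$ time \cite{mb83}, independently of $r,c,\epsilon$ and without a tree decomposition. If we only have random access to entries, reading the kernel of Section~\ref{sec:kernel} costs an additional $O(N^2)$. Note also that $\|C\|_\infty=\max_iC_{i,i}$.
\end{remark}

\begin{definition}
The \emph{edges} of a nonnegative matrix $C$ are the row--column pairs $(i,j)$ with $C_{i,j}>0$. The matrix is \emph{$d$-oriented} if every edge is stored at, or \emph{owned} by, one of its two terminals, and each terminal owns at most $d$ edges.
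\end{definition}

A matrix in elimination form is $(\tau+1)$-oriented: give $(i,j)$ to row $i$ if $i\le j$, and to column $j$ otherwise. The same holds for its submatrices.

\begin{claim}\label{cla:biclique}
In a $d$-oriented matrix, any $t$ terminals span at most $dt$ edges. In particular, any $2d+1$ rows and $2d+1$ columns meet in at least one zero entry.
\end{claim}
\begin{proof}
Count the edges by owner, and note that $(2d+1)^2>d(4d+2)$.
\end{proof}

\subsection{Tools}

We use linear-time selection, and flow decomposition and complementary slackness as in \cite{amo93}. We also use the following results.

\begin{lemma}[Hoeffding \cite{h63}]\label{lem:hoeffding}
The average of $s$ independent random variables in $[0,1]$ differs from its mean by more than $\rho$ with probability at most $2e^{-2s\rho^2}$.
\end{lemma}

\begin{lemma}[Orlin \cite{o93}]\label{lem:orlin}
For a feasible uncapacitated minimum-cost flow problem with $n_0$ nodes, $m_0$ arcs, real supplies and nonnegative costs, an optimal flow and optimal potentials can be found in $O(n_0\log n_0\,(m_0+n_0\log n_0))$ operations. Costs are only added, subtracted and compared.
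\end{lemma}

\begin{lemma}[{Wice \cite[Theorem 2.1]{w26}}]\label{lem:wice}
For a feasible minimum-cost flow problem with $n_0$ nodes, $m_0$ arcs, and integer capacities, costs and demands of magnitude at most $W$, an optimal flow can be found in $O((n_0+m_0)\log^{O(1)}(n_0+W))$ expected time.
\end{lemma}

Lemma~\ref{lem:wice} is used only for Part 1 of Theorem~\ref{thm:main}. Using \cite{ckl22} in its place costs a factor $(N\tau)^{o(1)}$ in the second term.

\section{Approximating OT in Sublinear Time}\label{sec:kernel}

Section~\ref{sec:rownorm} bounds the rows of $C$. Section~\ref{sec:kerdef} builds the kernel, and Section~\ref{sec:kertime} solves it. In this section $\epsilon>0$.

\subsection{Bounded row norms}\label{sec:rownorm}

\begin{lemma}\label{lem:rownorm}
For every $i\in[n]$, we have $\sum_{j=1}^nC_{i,j}^2\le(\tau+1)\|C\|_\infty^2$.
\end{lemma}
\begin{proof}
Color $n,n-1,\dots,1$ greedily with $\tau+1$ colors, so that $C_{j,j'}=0$ whenever $j\ne j'$ have the same color. Let $a_j$ be the $j$-th row of $A$, and let $F$ index the nonzero rows of one color. These rows are pairwise orthogonal, so
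\begin{align*}
\sum_{j\in F}C_{i,j}^2
=\sum_{j\in F}C_{j,j}\Big\langle a_i,\frac{a_j}{\|a_j\|_2}\Big\rangle^2
\le\|C\|_\infty\|a_i\|_2^2
\le\|C\|_\infty^2,
\end{align*}
where the first and last steps use $C=AA^\top$, and the second step is Bessel's inequality. Now sum over the colors.
\end{proof}

\subsection{The kernel}\label{sec:kerdef}

\begin{definition}[Kernel]
Let $\lambda:=\eta^2/(16(\tau+1))$. A terminal is \emph{heavy} if its mass exceeds $\lambda$, and \emph{light} otherwise. The \emph{kernel} is obtained by merging all light rows into one row and all light columns into one column, adding up their masses. Its cost matrix $\wh{C}$ equals $C$ between heavy terminals and is zero elsewhere.

The \emph{lift} of a kernel plan splits the merged row and the merged column among their members in proportion to their masses.
\end{definition}

A merged terminal of mass zero is omitted. The lift is a plan for $(r,c)$. It equals the heavy block of the kernel plan plus a matrix of rank at most two, whose factors can be written down in $O(n)$ time.

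\begin{lemma}\label{lem:kernel}
The kernel has $O(N)$ terminals, is $(\tau+1)$-oriented, and can be built in $O(n+N\tau)$ time. The lift $X$ of an $(\epsilon/2)$-approximate kernel plan $Y$ is $\epsilon$-approximate.
\end{lemma}
\begin{proof}
Each side has at most $\min\{n,1/\lambda\}\le32N$ heavy terminals. We mark them and scan only their lists.

Let $J$ be the set of light columns. There are $z_i\ge0$ with $\sum_iz_i=1$ and $X_{i,j}=z_ic_j$ for all $i$ and all $j\in J$. Thus
\begin{align*}
\sum_{i}\sum_{j\in J}C_{i,j}X_{i,j}
\le\max_i\sum_{j\in J}C_{i,j}c_j
\le\sqrt{\tau+1}\,\|C\|_\infty\Big(\sum_{j\in J}c_j^2\Big)^{1/2}
\le\frac{\epsilon}{4},
\end{align*}
where the second step uses Cauchy--Schwarz and Lemma~\ref{lem:rownorm}, and the last step uses $\sum_{j\in J}c_j^2\le\lambda$. The light rows likewise cost at most $\epsilon/4$. Hence $\langle C,X\rangle\le\langle\wh{C},Y\rangle+\epsilon/2$.

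Merging the light terminals of an optimal plan gives a kernel plan of cost at most $\OPT$, since $C\ge0$. Therefore $\langle\wh{C},Y\rangle\le\OPT+\epsilon/2$.
\end{proof}

\subsection{Running time}\label{sec:kertime}

The next lemma is the standard reduction to minimum-cost flow.

\begin{lemma}\label{lem:flow}
An $(\epsilon/2)$-approximate kernel plan can be found in $O(N\tau\log^{O(1)}(2N/\eta))$ expected time.
\end{lemma}
\begin{proof}
Let $n'=O(N)$ bound the number of terminals on each side. Round the costs up to multiples of $\epsilon/8$ and the masses down to multiples of $\eta/(8n')$. Then lower masses on the side with the larger total until the totals agree. Each side has lost the same amount $\Delta\le\eta/8$.

Take an optimal kernel plan. Scaling down its overfull rows and then its overfull columns removes at most $2\Delta$ mass, and adding at most $\Delta$ mass then meets the rounded marginals. So the rounded optimum exceeds the kernel optimum by at most $\Delta\|C\|_\infty+\epsilon/8\le\epsilon/4$. We solve the rounded problem exactly and match the lost mass greedily, at a further cost of at most $\epsilon/8$.

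To solve it, build a balanced binary tree on the columns, with zero-cost arcs directed to the leaves. Each edge $(i,j)$ becomes an arc with its rounded cost. The zero entries of a row with $t$ edges form at most $t+1$ intervals. We join the row at zero cost to the $O((t+1)\log(2n'))$ tree nodes that cover exactly these intervals. All capacities equal the total mass. The network has $O(N\tau\log(2N))$ arcs, and after scaling its data are integers of size $O(N/\eta)$. Apply Lemma~\ref{lem:wice} and decompose the flow into paths, each of length $O(\log(2N))$.
\end{proof}

\begin{theorem}\label{thm:approx}
For $\epsilon>0$, an $\epsilon$-approximate plan can be computed in $O(n+N\tau\log^{O(1)}(2\tau/\eta))$ expected time.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:kernel} and \ref{lem:flow}, and use $N\le\tau/\eta^2$.
\end{proof}

\section{Analysis of Optimal Flows}\label{sec:structure}

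From here until Theorem~\ref{thm:exact}, $C$ is any nonnegative $d$-oriented matrix with at most $n$ rows and at most $n$ columns, where $n\ge2$ and $d\ge1$. Section~\ref{sec:net} defines a flow network. Section~\ref{sec:unique} makes its optimal flows unique, Section~\ref{sec:core} shows that they have a small core, and Section~\ref{sec:guards} introduces guards.

\subsection{The relay network}\label{sec:net}

Let $\delta:=10^{-4}$ and $g:=\lceil2dn^\delta\rceil$. Draw $4/\delta$ independent uniformly random colorings $\phi$ of the terminals with colors in $[g]$. Given $\phi$ and a terminal $a$, delete from $[g]$ the colors of the other ends of the edges that $a$ owns. The maximal intervals of the remaining colors are the \emph{free intervals} of $a$. There is at least one, and at most one more than the number of edges that $a$ owns.

\begin{definition}[Network $\Net$]
The nodes of $\Net$ are the terminals, a node $o$, and two \emph{relays} $(\phi,\alpha,I)_{\rm L}$ and $(\phi,\alpha,I)_{\rm R}$ for each coloring $\phi$, color $\alpha$ and interval $I\subseteq[g]$. Let $Z$ consist of $o$ and the relays. The arcs are uncapacitated, and are the following:
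\begin{itemize}
\item a \emph{direct} arc $i\to j$ of cost $C_{i,j}$ for each edge $(i,j)$;
\item zero-cost arcs $i\to(\phi,\phi(i),I)_{\rm L}$ and $(\phi,\phi(j),J)_{\rm R}\to j$, for each free interval $I$ of row $i$ and $J$ of column $j$ under $\phi$;
\item a zero-cost arc $(\phi,\alpha,I)_{\rm L}\to(\phi,\alpha',J)_{\rm R}$ whenever $\alpha'\in I$ and $\alpha\in J$;
\item arcs of cost $\|C\|_\infty+1$ in both directions between $o$ and each relay.
\end{itemize}
\end{definition}

Put $k:=\max\{10^6,2|Z|+12d\}$. Then
\begin{align}\label{eq:k}
2n^\delta\le k=O(d^3n^{3\delta}),\qquad \log_2(2n)\le k.
\end{align}
There are $O(n+\nnz(C))$ arcs at terminals and $O(k^2)$ other arcs. The terminals adjacent to any one node are all rows or all columns.

\begin{lemma}\label{lem:net}
Every path from row $i$ to column $j$ costs at least $C_{i,j}$, and strictly more if it visits $o$. With probability at least $3/4$, every pair with $C_{i,j}=0$ is joined by a zero-cost path of three arcs.
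\end{lemma}
\begin{proof}
A path avoiding $o$ is a direct arc or passes through two relays of one coloring $\phi$. A path of the second kind exists if and only if $\phi(j)$ is in a free interval of $i$ and $\phi(i)$ is in a free interval of $j$. If $C_{i,j}>0$, this fails at the owner of the edge. If $C_{i,j}=0$, it fails for one coloring with probability at most $2d/g\le n^{-\delta}$, and for all colorings with probability at most $n^{-4}$. Take a union bound over the pairs.
\end{proof}

We assume this event from now on.

\subsection{Uniqueness and proximity}\label{sec:unique}

Number the arcs $e=1,2,\dots$, and let $\gamma_e$ be the cost of $e$ plus $\xi^e$, where $\xi$ is a positive infinitesimal. Formally, costs are polynomials in $\xi$, and a polynomial is positive if its lowest nonzero coefficient is. Optimality refers to $\gamma$; it implies optimality for the original costs. We write $\gamma(a,p)$ for the cost of the arc between a terminal $a$ and a neighbor $p$.

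Let $\chi_a=1$ for a row and $\chi_a=-1$ for a column. An \emph{instance} is a vector $b$ of supplies on the nodes other than $o$. It has $b_a=\chi_aw_a$ with mass $w_a\ge0$ at each terminal, and arbitrary real values at the relays. The node $o$ absorbs the imbalance, so every instance is feasible. A terminal of mass zero carries no flow. We may therefore work in the network $\Net[U]$ induced on $Z\cup U$, for any set $U$ of terminals that contains those of positive mass.

A potential $\pi$ is \emph{feasible} if $\pi_p-\pi_{p'}\le\gamma_e$ for every arc $e=(p,p')$. The arc is \emph{tight} if equality holds and \emph{slack} otherwise. A flow is optimal if and only if some feasible potential is tight on its support; we call such a potential \emph{optimal}. The \emph{value} of a terminal is $y_a:=\chi_a\pi_a$. The constraints at a terminal $a$ read
\begin{align}\label{eq:dual}
y_a\le\gamma(a,p)+\chi_a\pi_p\quad\text{for every neighbor $p$.}
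\end{align}
For a direct arc this says $y_i+y_j\le\gamma(i,j)$. By Lemma~\ref{lem:net}, every feasible potential satisfies
\begin{align}\label{eq:zero}
C_{i,j}=0\quad\Longrightarrow\quad y_i+y_j\le3\xi,
\end{align}
while every direct arc costs more than $3\xi$.

\begin{lemma}\label{lem:basic}
Every instance $b$ has a unique optimal flow $x(b)$, and its support is a forest. Moreover:
\begin{enumerate}
\item A nonnegative flow supported inside the support of $x(b)$ is optimal for its own supplies.
\item For all instances $b,b'$ and every node $p$, we have $\sum_{e\ni p}|x_e(b)-x_e(b')|\le2\|b-b'\|_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every cycle of the underlying undirected multigraph has nonzero signed cost. So a flow with a cycle in its support can be improved. Part 1 follows by reusing an optimal potential for $b$.

Let $x,x'$ be optimal for $b,b'$. Decompose $x-x'$ into simple paths and cycles that agree with it in sign on every arc. Any such cycle could be subtracted from $x$ or added to $x'$, and one of these moves would lower the cost. So there are only paths. Their total value is half the $\ell_1$ distance between the supplies including $o$, which is at most $\|b-b'\|_1$. Each path has at most two arcs at $p$. This proves Part 2, and $b=b'$ gives uniqueness.
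\end{proof}

\subsection{The core}\label{sec:core}

\begin{definition}
For an optimal flow $x$, the set $\core(x)$ consists of $Z$, the terminals of degree at least two in the support of $x$, and the ends of each support component that is a single direct arc.
\end{definition}

Every other terminal of positive mass has exactly one neighbor in the support. This neighbor lies in the core, and we call it the \emph{parent} of the terminal.

\begin{lemma}\label{lem:core}
For every instance $b$, we have $|\core(x(b))|\le k$.
\end{lemma}
\begin{proof}
Fix an optimal potential. Let $S$ be the $2d$ rows and $T$ the $2d$ columns of largest value, or all of them if there are fewer. Suppose $i\notin S$ and $j\notin T$. By Claim~\ref{cla:biclique}, $(S\cup\{i\})\times(T\cup\{j\})$ contains a zero entry. So $y_i+y_j\le3\xi$ by Eq.~\eqref{eq:zero}, and no tight arc joins $i$ to $j$.

Hence $W:=Z\cup S\cup T$ meets every support arc. Suppose $t$ terminals outside $W$ have degree at least two. With $W$ they span a forest of at least $2t$ arcs on $t+|W|$ nodes, so $t\le|W|$. Each single-arc component in the definition has an end in $S\cup T$, so these add at most $4d$ nodes. The total is at most $2|W|+4d\le k$.
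\end{proof}

\subsection{Guards}\label{sec:guards}

We work in $\Net[U]$. For a terminal $a$ adjacent to two nodes $p\neq p'$, define its \emph{key}
\begin{align*}
\kappa_{p,p'}(a):=\gamma(a,p)-\gamma(a,p').
\end{align*}
Different terminals have different keys. Two costs or two keys can be compared in $O(1)$ time.

\begin{definition}[Guards]\label{def:guards}
A \emph{labeling} of $B\subseteq U$ gives each $a\in B$ a neighbor $\sigma(a)\notin B$, and uses at most $k$ distinct labels. The arc between $a$ and $\sigma(a)$ is the \emph{label arc} of $a$.

Let $h\ge2d+1$ be an integer, and let $B_p:=\sigma^{-1}(p)$. If $|B_p|\le2h$, all members of $B_p$ are \emph{$h$-guards}. Otherwise the $h$-guards in $B_p$ are:
\begin{itemize}
\item the set $D_p$ of the $2h$ members with the largest $\gamma(a,p)$;
\item for each rival $p'$ of $p$, the $h+1$ members adjacent to $p'$ with the largest $\kappa_{p,p'}(a)$, or all members adjacent to $p'$ if there are fewer.
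\end{itemize}
Here a \emph{rival} of $p$ is a node $p'\ne p$ that is either a relay, or a terminal adjacent to at least $h$ members of $D_p$. The remaining members of $B$ are \emph{non-guards}.
\end{definition}

\begin{lemma}\label{lem:guardcount}
There are at most $k^2h$ guards. They can be found in time linear in the number of arcs of $\Net[U]$ at $B$.
\end{lemma}
\begin{proof}
If $p$ has $t$ terminal rivals, then $th\le d(t+2h)$ by Claim~\ref{cla:biclique}, so $t\le4d$. Thus $p$ has at most $|Z|+4d\le k/2$ rivals, and $B_p$ has at most $2h+(h+1)k/2\le kh$ guards. For each $p$, select $D_p$, bucket the arcs at $B_p$ by their other end, and run one selection in the bucket of each rival.
\end{proof}

\begin{lemma}\label{lem:guards}
Let $\pi$ be feasible on $\Net[U]$, and suppose that at most $h$ of the $h$-guards have a slack label arc. Obtain $\bar\pi$ from $\pi$ by resetting the potential of each non-guard so that its label arc is tight. Then $\bar\pi$ is feasible. Every arc at a non-guard, other than its label arc, is slack under both $\pi$ and $\bar\pi$.
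\end{lemma}
\begin{proof}
Let $y,\bar y$ be the values under $\pi,\bar\pi$. Labels lie outside $B$ and keep their potentials, so $\bar y\ge y$ by Eq.~\eqref{eq:dual}. It therefore suffices to prove slackness under $\bar\pi$.

Let $a$ be a non-guard with label $p$. Let $E_p$ be the set of members of $D_p$ whose label arc is tight, so $|E_p|\ge h$. Since $a\notin D_p$,
\begin{align}\label{eq:dominate}
\bar y_a=\gamma(a,p)+\chi_a\pi_p\le\gamma(a',p)+\chi_a\pi_p=y_{a'}\quad\text{for all }a'\in E_p.
\end{align}
Consider a neighbor $p'\ne p$ of $a$.

{\bf Case 1: $p'$ is a non-guard.} By Claim~\ref{cla:biclique}, some $a'\in E_p$ and $a''\in E_{\sigma(p')}$ meet in a zero entry. Applying Eq.~\eqref{eq:dominate} to $a$ and to $p'$, and then Eq.~\eqref{eq:zero}, we get $\bar y_a+\bar y_{p'}\le y_{a'}+y_{a''}\le3\xi$. So the direct arc between $a$ and $p'$ is slack.

In the remaining cases $p'$ is not a non-guard, so $\bar\pi_{p'}=\pi_{p'}$.

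{\bf Case 2: $p'$ is a rival of $p$.} Since $a$ is not a guard, $h+1$ guards in $B_p$ have a larger key than $a$. One of them, say $a'$, has a tight label arc. By Eq.~\eqref{eq:dual} for $a'$ and $p'$,
\begin{align*}
\kappa_{p,p'}(a)<\kappa_{p,p'}(a')\le\chi_a(\pi_{p'}-\pi_p).
\end{align*}
This rearranges to $\bar y_a<\gamma(a,p')+\chi_a\pi_{p'}$.

{\bf Case 3: $p'$ is a terminal and not a rival.} It is adjacent to fewer than $h$ members of $D_p$, so it meets some $a'\in E_p$ in a zero entry. Then $\bar y_a+y_{p'}\le y_{a'}+y_{p'}\le3\xi$, and the arc is slack.
\end{proof}

To \emph{commit} a labeled terminal is to route its whole mass along its label arc, and to subtract the supplies of this flow from the instance.

\begin{corollary}\label{cor:commit}
Commit all non-guards in an instance $b$. Let $f$ be the committed flow and $b^-$ the remaining supplies. Say that a flow \emph{passes} if it is positive on the label arcs of all but at most $h$ of the $h$-guards.
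\begin{enumerate}
\item If $x(b)$ passes, then $b^-$ has nonnegative masses and $x(b^-)$ passes.
\item If $b^-$ has nonnegative masses and $x(b^-)$ passes, then $x(b)=x(b^-)+f$.
\end{enumerate}
\end{corollary}
\begin{proof}
For Part 1, apply Lemma~\ref{lem:guards} to an optimal potential for $b$. Non-guards use only their label arcs, so $x(b)-f\ge0$. This flow is $x(b^-)$ by Lemma~\ref{lem:basic}, and it agrees with $x(b)$ on the label arcs of the guards.

For Part 2, apply Lemma~\ref{lem:guards} to an optimal potential $\pi$ for $b^-$ on $\Net[U]$. The flow $x(b^-)$ avoids the non-guards, so $\bar\pi$ is tight on the support of $x(b^-)+f$.
\end{proof}

\section{Exact OT in Linear Time}\label{sec:exact}

Section~\ref{sec:alg} describes a recursive algorithm for $x(b)$. Section~\ref{sec:correct} proves it correct, and Section~\ref{sec:misses} bounds the number of failed predictions. Section~\ref{sec:time} bounds the running time and returns to OT.

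\subsection{Definitions and algorithm}\label{sec:alg}

\begin{definition}
Terminals are in \emph{coarse order} if $w_{a'}\le2n^\delta w_a$ whenever $a$ precedes $a'$.
\end{definition}

Algorithm~\ref{alg:solve} receives an instance $b$ and the set $U$ of its terminals of positive mass, in coarse order. The input of each recursive call is simply sorted. The network and $k$ are the same in all calls. With $m:=|U|$, set
\begin{align*}
L:=k^6,\qquad \rho:=k^{-25},\qquad s:=k^{52},\qquad h:=\lceil5k^3\rho m\rceil,\qquad h':=3k^2h.
\end{align*}

\paragraph{The predictor.}
Each call keeps a node set $H$, initially $Z$. For each pair of nodes of $H$, written in a fixed order $(p,p')$, it keeps an open interval $(\theta^-,\theta^+)$, initially $(-\infty,\infty)$. The pair is \emph{active} if this interval contains the key $\kappa_{p,p'}$ of some terminal sampled in Line~\ref{line:sample}. Its \emph{pivot} $\theta$ is then a median element of these keys. An inactive pair has pivot $\theta:=\theta^-$.

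In a \emph{duel} for a terminal $a$, the node $p$ beats $p'$ if $\kappa_{p,p'}(a)\le\theta$, and loses otherwise. To predict a label for $a\notin H$, go through its neighbors in $H$, letting each one duel the current winner. There is at least one such neighbor, because $Z\subseteq H$.

A labeled terminal $a$ is \emph{informative} if $\sigma(a)\notin H$, or if $\sigma(a)$ lost a duel for $a$ in an active pair $(p,p')$. In the first case, an \emph{update} with $a$ adds $\sigma(a)$ to $H$. In the second case, it sets $\theta^-:=\kappa_{p,p'}(a)$ if $\sigma(a)=p$, and $\theta^+:=\kappa_{p,p'}(a)$ if $\sigma(a)=p'$.

\begin{algorithm}[!ht]
\caption{Optimal flow by a predictive sweep}\label{alg:solve}
\begin{algorithmic}[1]
\Procedure{Solve}{$b$}
\If{$m\le k^{65}$} \Return $x(b)$, computed by Lemma~\ref{lem:orlin}
\EndIf
\State Cut $U$ into consecutive blocks $U_1,\dots,U_L$ whose sizes differ by at most one
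\State Draw $s$ independent uniform terminals from $U$\label{line:sample}
\State $\mu_a\gets(m/s)\cdot(\text{number of times $a$ was drawn})$, for $a\in U$
\State $\bar b\gets b$, and initialize the predictor \Comment{$\bar b$ is the residual instance}
\For{$\ell=1,\dots,L$}
\State $b^\ell\gets\bar b$, with the mass of each $a\in U_{\ell+1}\cup\dots\cup U_L$ multiplied by $\mu_a$
\State Label $U_\ell\setminus H$ by the predictor and find the $h'$-guards \Comment{Trial}
\State Commit the non-guards in a copy of $b^\ell$, obtaining $f$ and $b^-$
\If{$b^-$ has nonnegative masses and $x^-:=\textsc{Solve}(b^-)$ passes}\label{line:test}
\State $x^\ell\gets x^-+f$
\Else
\State $x^\ell\gets\textsc{Solve}(b^\ell)$ \Comment{Stage $\ell$ is a \emph{miss}}
\EndIf
\State Label $U_\ell\setminus\core(x^\ell)$ by the parents in $x^\ell$ and find the $h$-guards\label{line:label}
\State Commit the non-guards in $\bar b$ \Comment{These terminals are now \emph{fixed}}
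\State After a miss, update the predictor with one informative terminal fixed in this stage\label{line:update}
\EndFor
\State \Return $\textsc{Solve}(\bar b)$ plus the flow of the fixed terminals\label{line:final}
\EndProcedure
\end{algorithmic}
\end{algorithm}

Consider one call with $m>k^{65}$. Let $w_a$ denote the masses in its input $b$. Let $x^*:=x(b)$ and $K:=\core(x^*)$, let $\sigma^*$ be the parent map of $x^*$, and fix an optimal potential $\pi^*$ on $\Net[U]$. At stage $\ell$, the terminals of $U_{\ell+1}\cup\dots\cup U_L$ are called \emph{later}. Let $\Lambda_\ell$ be the largest $w_a$ among them, with $\Lambda_L:=0$.

\begin{definition}\label{def:rep}
The sample is \emph{representative} if $|\sum_{a\in U}(\mu_a-1)F(a)|\le\rho m$ for each of the following functions $F:U\to[0,1]$:
\begin{enumerate}
\item the indicator of a single terminal of $K$;
\item for $\ell<L$ and $p\in K$, the function equal to $w_a/\Lambda_\ell$ on the later terminals $a\notin K$ with $\sigma^*(a)=p$, and zero elsewhere;
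\item for distinct $p,p'\in K$ and an interval $J$, the indicator of the terminals adjacent to both $p$ and $p'$ with $\kappa_{p,p'}(a)\in J$.
\end{enumerate}
\end{definition}

These functions do not depend on the sample, and there are at most $k+Lk+k^2m^2\le m^3$ of them. By Lemma~\ref{lem:hoeffding},
\begin{align}\label{eq:fail}
\Pr[\text{the sample is not representative}]\le2m^3e^{-2k^2}.
\end{align}
In Lemmas~\ref{lem:fix}--\ref{lem:sizes} we assume that the sample is representative and that the recursive calls answer correctly. Then $x^\ell=x(b^\ell)$ at every stage, by Part 2 of Corollary~\ref{cor:commit}.

\subsection{Correctness of the sweep}\label{sec:correct}

A terminal $a$ labeled in Line~\ref{line:label} is \emph{good} if $a\notin K$ and $\sigma(a)=\sigma^*(a)$.

\begin{lemma}\label{lem:fix}
The following hold at every stage.
\begin{enumerate}
\item All but at most $h$ of the terminals labeled in Line~\ref{line:label} are good.
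\item Every fixed terminal is good, and all its arcs other than its label arc are slack under $\pi^*$.
\item Every terminal of $U$ that is not fixed has positive mass in $\bar b$.
\end{enumerate}
Consequently, the call returns $x^*$.
\end{lemma}
\begin{proof}
We use induction on the stage. By Part 2 for the earlier stages and Lemma~\ref{lem:basic}, $x(\bar b)$ is $x^*$ with the arcs of the fixed terminals removed. Unfixed terminals outside $K$ still have their original masses, and no mass has increased.

{\bf Part 1.} In $x(\bar b)$, multiply the flow on the parent arc of each later terminal $a\notin K$ by $\mu_a$. By Lemma~\ref{lem:basic}, the result is $x(b')$ for some instance $b'$. The instances $b'$ and $b^\ell$ agree outside $K$. For $p\in K\setminus\{o\}$,
\begin{align*}
|b'_p-b^\ell_p|\le|b'_p-\bar b_p|+|\bar b_p-b^\ell_p|\le2\rho m\Lambda_\ell,
\end{align*}
where the two terms are bounded by items 2 and 1 of Definition~\ref{def:rep}, respectively. So $\|b'-b^\ell\|_1\le2k\rho m\Lambda_\ell$. By Lemmas~\ref{lem:basic} and \ref{lem:core},
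\begin{align}\label{eq:close}
\sum_{p\in\core(x^\ell)}\ \sum_{e\ni p}|x^\ell_e-x_e(b')|\le4k^2\rho m\Lambda_\ell.
\end{align}
Let $a\notin K$ be labeled with $\sigma(a)\ne\sigma^*(a)$. Its label arc carries $w_a>0$ in $x^\ell$ and nothing in $x(b')$. The coarse order and Eq.~\eqref{eq:k} give $w_a\ge\Lambda_\ell/k$. By Eq.~\eqref{eq:close}, there are at most $4k^3\rho m$ such terminals, and none if $\Lambda_\ell=0$. Adding the members of $K$ gives at most $4k^3\rho m+k\le h$ terminals that are not good.

{\bf Part 2.} Good terminals have tight label arcs under $\pi^*$, so Lemma~\ref{lem:guards} applies to $\pi^*$. If $a$ is a non-guard with label $p$, then all other arcs at $a$ are slack, and $p$ is its only neighbor in the support of $x^*$. The set $D_p$ contains a good guard, so $p$ has another neighbor in this support. Hence $a\notin K$ and $\sigma^*(a)=p$.

{\bf Part 3.} An unfixed terminal $p$ loses mass only if it is the label of a fixed terminal. Then $p\in K$, and $p$ is the parent of a good guard. Neither a guard of Line~\ref{line:label} nor a member of $K$ is ever fixed. So the arc between them stays in the support of $x(\bar b)$.

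After the last stage, $x(\bar b)$ plus the flow of the fixed terminals equals $x^*$.
\end{proof}

\begin{lemma}\label{lem:potential}
Take an optimal potential for the call in Line~\ref{line:final}, and extend it to the fixed terminals by making their label arcs tight. The result is an optimal potential for $b$ on $\Net[U]$.
\end{lemma}
\begin{proof}
By Part 3 of Lemma~\ref{lem:fix}, only the fixed terminals lack a potential. First give them values so low that the potential is feasible on $\Net[U]$. Then apply Lemma~\ref{lem:guards} to the $L$ labelings of Line~\ref{line:label} in turn. Its hypothesis holds each time, since the label arc of a good guard carries flow in the final $x(\bar b)$ and neither of its ends is fixed. The labels of fixed terminals lie in $K$, so their potentials never change.
\end{proof}

\subsection{Bounding the number of misses}\label{sec:misses}

\begin{lemma}\label{lem:misses}
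We always have $H\subseteq K$. After every miss, the informative terminal required in Line~\ref{line:update} exists. There are at most $k^3$ misses.
\end{lemma}
\begin{proof}
We have $Z\subseteq K$, and only labels of fixed terminals enter $H$. So $H\subseteq K$. In particular, each fixed terminal received a prediction at its stage.

Consider a pair $(p,p')$ whose common terminal neighbors have sign $\chi$, and put $\theta^*:=\chi(\pi^*_{p'}-\pi^*_p)$. By Part 2 of Lemma~\ref{lem:fix}, a fixed common neighbor has key below $\theta^*$ if its label is $p$, and above $\theta^*$ if its label is $p'$. So $\theta^-<\theta^*<\theta^+$ at all times.

Suppose the pair is inactive, so that $\theta=\theta^-$. A fixed terminal with label $p'$ has key above $\theta$, and its label wins the duel. A fixed terminal whose label $p$ loses has key in $(\theta^-,\theta^*)$. This interval contains no sampled key, so by item 3 of Definition~\ref{def:rep} it contains the keys of at most $\rho m$ terminals.

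Now suppose that no terminal fixed at stage $\ell$ is informative. If the prediction for such a terminal differs from its parent in $x^\ell$, then the parent lies in $H$ and lost a duel in an inactive pair. This happens for at most $k^2\rho m$ terminals. At most $k^2h+k$ terminals of $U_\ell$ are not fixed, by Lemmas~\ref{lem:core} and \ref{lem:guardcount}. So the number of predicted arcs without flow in $x^\ell$ is at most
\begin{align*}
k^2\rho m+k^2h+k\le h'.
\end{align*}
By Part 1 of Corollary~\ref{cor:commit}, the test in Line~\ref{line:test} succeeds, and the stage is not a miss.

Thus each miss causes an update. At most $k$ updates enlarge $H$. Any other update removes, from the interval of an active pair, the median sampled key and all keys on one side of it. This happens at most $1+\log_2s$ times per pair. The total is at most $k+\binom{k}{2}(1+52\log_2k)\le k^3$.
\end{proof}

\subsection{Running time of exact OT}\label{sec:time}

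\begin{lemma}\label{lem:sizes}
The call makes at most $L+1$ recursive calls with at most $m/k^{12}$ terminals each, and at most $k^3$ further calls with at most $2m/k^6$ terminals each. Its remaining work is linear in the number of arcs of $\Net[U]$ at terminals, which is at most $km$.
\end{lemma}
\begin{proof}
We have $h\le6m/k^{22}$. The finished blocks contain at most $2Lk^2h\le12m/k^{14}$ unfixed terminals. At most $s\le m/k^{13}$ later terminals have positive mass in $b^\ell$. A trial keeps at most $k^2h'+k\le19m/k^{18}$ terminals of $U_\ell$. These three bounds add up to at most $m/k^{12}$, which covers the trials and the final call. A miss also keeps the rest of $U_\ell$, for a total of at most $2m/k^6$. Lemma~\ref{lem:misses} bounds the number of misses.

At stage $\ell$, the predictions, the guards and the search for an informative terminal take time linear in the number of arcs at $U_\ell$. We store each instance by its terminals of positive mass and its relay supplies. Consider a recursive call with $m'$ terminals. By Eq.~\eqref{eq:k}, it takes $O(km'+k^2)$ time to sort them, to build their network from the lists of owned edges, and to process the returned forest. Summed over the calls, this is $O(m)$. An update recomputes at most $k$ pivots in $O(k^2s)$ time, and $k^3\cdot k^2s\le m$. Finally, each terminal has at most $|Z|$ relay arcs and owns at most $d$ edges.
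\end{proof}

\begin{theorem}\label{thm:exact}
Let $C$ be a nonnegative $d$-oriented matrix with at most $n$ rows and at most $n$ columns. Let the terminals have positive real masses and be given in coarse order. Then the nonzero entries of an optimal plan can be computed in expected time
\begin{align*}
O(n+\nnz(C)+d^{2400}).
\end{align*}
\end{theorem}
\begin{proof}
Build $\Net$ and run Algorithm~\ref{alg:solve} with the given masses and zero supplies at the relays. First consider an ideal run, in which the event of Lemma~\ref{lem:net} holds and every sample that is not representative is redrawn. By induction on $m$ and Lemmas~\ref{lem:fix} and \ref{lem:sizes}, every call is correct. By Lemma~\ref{lem:potential}, every call can also return the constant terms of an optimal potential, with $O(m)$ extra work.

{\bf Running time.} A base call has $O(k^{65})$ nodes and $O(k^{66})$ arcs. Represent each cost as a vector with one real coordinate and one coordinate per arc. Lemma~\ref{lem:orlin} then takes $O(k^{200})$ time. In any other call, the size bounds $m_1,m_2,\dots$ of Lemma~\ref{lem:sizes} satisfy
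\begin{align}\label{eq:rec}
\sum_im_i\le\frac{3m}{k^3},\qquad
\sum_im_i^{2/3}\le\Big(\frac{L+1}{k^8}+\frac{2k^3}{k^4}\Big)m^{2/3}\le\frac{m^{2/3}}{2}.
\end{align}
By induction, a call with at most $m$ terminals, $m\ge1$, takes $O(km+k^{200}m^{2/3})$ time including its recursion. The work of the top call itself is $O(n+\nnz(C))$, unless it is a base call. Applying Eq.~\eqref{eq:rec} to its children, the total is
\begin{align*}
O(n+\nnz(C)+k^{200}n^{2/3})
&=O(n+\nnz(C)+d^{600}n^{3/4})\\
&=O(n+\nnz(C)+d^{2400}),
\end{align*}
where the first step uses Eq.~\eqref{eq:k} and $600\delta+2/3<3/4$, and the second step uses $d^{600}n^{3/4}\le\max\{n,d^{2400}\}$.

{\bf The plan.} By Lemma~\ref{lem:net}, the optimal flow avoids $o$ and its original cost is $\OPT$. It has $O(n+k)$ support arcs. Pair incoming with outgoing flow greedily, first at the relays of type L and then at those of type R. This gives $O(n+k)$ row-to-column paths, which form an optimal plan $X$. Let $u_i,v_j$ be the constant terms of the row and column values. They satisfy $u_i+v_j\le C_{i,j}$ for all $i,j$, and $\langle u,r\rangle+\langle v,c\rangle=\langle C,X\rangle$.

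{\bf Verification.} These conditions and the feasibility of $X$ certify optimality. All of them are easy to check in linear time, except for the inequalities at zero entries. For those, let $S$ and $T$ be the $2d$ rows and $2d$ columns with the largest $u_i$ and $v_j$. Check that
\begin{align*}
\max_{i\notin S}u_i+\max_{j\notin T}v_j\le0,
\end{align*}
which holds for every feasible $(u,v)$ by Claim~\ref{cla:biclique}. For each $i\in S$, check that every column in $J_i:=\{j:v_j>-u_i\}$ forms an edge with $i$. In decreasing order of $u_i$, each $J_i$ is obtained by filtering the previous one, and a set that passes is no larger than the degree of its row. Treat $T$ symmetrically. This takes $O(n+\nnz(C)+d^2)$ time.

{\bf Success probability.} By Eq.~\eqref{eq:rec} and induction, at most $2n$ calls of the ideal run draw a sample. By Lemma~\ref{lem:net}, Eq.~\eqref{eq:fail} and Eq.~\eqref{eq:k}, the real run differs from the ideal run with probability at most
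\begin{align*}
\frac14+2(2n)^4e^{-2k^2}\le\frac14+2^{4k+1}e^{-2k^2}\le\frac12.
\end{align*}
We restart with fresh randomness whenever a step cannot be carried out, the time bound above is exceeded, or verification fails. The output is always optimal, and the expected number of runs is at most two.
\end{proof}

\begin{theorem}\label{thm:combined}
In the setting of Theorem~\ref{thm:main}, for every $\epsilon\ge0$, an $\epsilon$-approximate plan can be computed in $O(n+N\tau+\tau^{2400})+T_{\rm sort}$ expected time, with $T_{\rm sort}$ bounded as stated there.
\end{theorem}
\begin{proof}
If $\epsilon=0$, apply Theorem~\ref{thm:exact} to $C$ with $d=\tau+1$. Otherwise apply it to the kernel, which has at most $n$ terminals per side and $O(N\tau)$ nonzero entries, and lift the result by Lemma~\ref{lem:kernel}.

The term $T_{\rm sort}$ is the time to find a coarse order. Sorting takes $O(n\log n)$ time. For floating-point marginals, a radix sort of the exponents orders the masses up to a factor of two in $O(n)$ time. If $\eta\ge n^{-O(1)}$, the heavy masses lie in $[n^{-O(1)},1]$, so it suffices to distribute them into $O(1)$ buckets of ratio $2n^\delta$. The two merged terminals are inserted by a linear scan.
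\end{proof}

\section{Lower Bound}\label{sec:lower}

We count only the entries of $C$, $r$ and $c$ that an algorithm reads, and give it the sparsity pattern of $C$ for free. Its output may have any format, provided that the output alone determines the plan.

\begin{theorem}\label{thm:lower}
Let $1\le\tau<n$ and $0\le\eta\le1/20$. Suppose that an algorithm finds an $\eta\|C\|_\infty$-approximate plan with probability at least $2/3$ whenever $C=AA^\top\ge0$ and $A$ has treewidth at most $\tau$. Then it reads $\Omega(n+N\tau)$ entries in the worst case.
\end{theorem}
\begin{proof}
A plan determines $r$. Distinguishing the uniform $r$ from one that is perturbed on an unknown pair $\{2i-1,2i\}$ takes $\Omega(n)$ reads. It remains to prove the bound $\Omega(N\tau)$, and we may assume $t:=\lceil\tau/2\rceil\ge92$.

{\bf The instance.} Let
\begin{align*}
q:=\min\{\lfloor n/t\rfloor-1,\ \lfloor1/(400\eta^2)\rfloor\}\ge1,\qquad M:=qt=\Omega(N),\qquad\alpha:=q^{-1/2},
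\end{align*}
where the second term of the minimum is dropped if $\eta=0$. Call the indices in $[t]$ \emph{hubs}, and take $q$ further groups of $t$ \emph{clients} each. Let $\psi$ map each group to the hubs by an independent uniformly random bijection.

Each group has its own $t+1$ columns of $A$. In the columns of every group, hub $i$ has the entries $\alpha\cdot(2,e_i)$, where $e_i\in\R^t$ is a standard basis vector. Client $j$ has the entries $(1,-e_{\psi(j)})$ in the columns of its own group. All other entries of $A$ are zero. Taking the hubs together with one group as a bag shows that the treewidth is at most $2t-1\le\tau$.

The nonzero entries of $C=AA^\top$ are, up to symmetry,
\begin{align*}
C_{i,i'}=4+\mathbf{1}[i=i'],\qquad C_{j,j'}=1+\mathbf{1}[j=j'],\qquad C_{i,j}=\alpha\,(2-\mathbf{1}[i=\psi(j)]),
\end{align*}
for hubs $i,i'$ and clients $j,j'$ of one group. So $C\ge0$, $\|C\|_\infty=5$, and the allowed error is $5\eta\le\alpha/4$. Only the hub--client values depend on $\psi$. Call the pair $(\psi(j),j)$ a \emph{hit}. Let $r$ be uniform on the hubs and $c$ uniform on the clients.

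{\bf A good plan reveals many hits.} A plan with mass $\beta$ on the hits costs $\alpha(2-\beta)$, and $\OPT=\alpha$. An approximate plan $X$ therefore has $\beta\ge3/4$. By Markov's inequality, at least $z:=\lceil M/2\rceil$ clients receive at least half of their mass through their hit. Suppose the algorithm makes at most $Q$ reads. After it stops, read the at most $2M$ hub--client entries with $X_{i,j}\ge c_j/2$. With probability at least $2/3$, we have found $z$ hits among at most $Q+2M$ distinct pairs.

{\bf Counting.} Fix the random bits so that this still holds over the choice of $\psi$. The run up to the $z$-th hit is determined by the positions of the hits in the sequence of distinct hub--client pairs read. So there are at most $\binom{Q+2M}{z}$ such runs. Each prescribes $\psi$ on $z$ clients, say $z_l$ of them in group $l$. Its probability is at most
\begin{align*}
\prod_{l=1}^q\frac{(t-z_l)!}{t!}\le\prod_{l=1}^q(t!)^{-z_l/t}\le(e/t)^z,
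\end{align*}
where the first step compares the geometric mean of the $z_l$ largest factors of $t!$ with that of all factors, and the second step uses $t!\ge(t/e)^t$. Hence
\begin{align*}
\frac23\le\binom{Q+2M}{z}\Big(\frac{e}{t}\Big)^z\le\Big(\frac{e^2(Q+2M)}{zt}\Big)^z.
\end{align*}
This gives $Q+2M\ge Mt/(3e^2)\ge Mt/23$. Since $t\ge92$, we get $Q\ge Mt/46=\Omega(N\tau)$.
\end{proof}

\begin{remark}
By Markov's inequality, the same bound holds for the expected time of an algorithm that is always correct. So Theorem~\ref{thm:combined} is optimal up to a constant factor whenever $\tau\le n^{1/2400}$, $\eta\le1/20$ and $T_{\rm sort}=O(n+N\tau)$.
\end{remark}

\begin{thebibliography}{ANWR17}

\bibitem[AB20]{ab20}
Jason M. Altschuler and Enric Boix-Adser\`a.
Polynomial-time algorithms for multimarginal optimal transport problems with structure.
arXiv:2008.03006, 2020.

\bibitem[Alo86]{a86}
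Noga Alon.
Covering graphs by the minimum number of equivalence relations.
{\em Combinatorica}, 6(3), 1986.

\bibitem[AMO93]{amo93}
Ravindra K. Ahuja, Thomas L. Magnanti, and James B. Orlin.
{\em Network Flows: Theory, Algorithms, and Applications}.
Prentice Hall, 1993.

\bibitem[ANWR17]{anr17}
Jason Altschuler, Jonathan Niles-Weed, and Philippe Rigollet.
Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration.
In {\em NeurIPS}, 2017.

\bibitem[Bre08]{b08}
Ulrich Brenner.
A faster polynomial algorithm for the unbalanced Hitchcock transportation problem.
{\em Operations Research Letters}, 36(4), 2008.

\bibitem[CKL$^+$22]{ckl22}
Li Chen, Rasmus Kyng, Yang P. Liu, Richard Peng, Maximilian Probst Gutenberg, and Sushant Sachdeva.
Maximum flow and minimum-cost flow in almost-linear time.
In {\em FOCS}, 2022.

\bibitem[CLPS26]{clps26}
Krzysztof Choromanski, Derek Long, Ananya Parashar, and Dwaipayan Saha.
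Near-linear time generalized Sinkhorn algorithms for bounded genus graphs.
arXiv:2605.09782, 2026.

\bibitem[Cut13]{c13}
Marco Cuturi.
Sinkhorn distances: Lightspeed computation of optimal transport.
In {\em NeurIPS}, 2013.

\bibitem[DGK18]{dgk18}
Pavel Dvurechensky, Alexander Gasnikov, and Alexey Kroshnin.
Computational optimal transport: Complexity by accelerated gradient descent is better than by Sinkhorn's algorithm.
In {\em ICML}, 2018.

\bibitem[DLY21]{dly21}
Sally Dong, Yin Tat Lee, and Guanghao Ye.
A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path.
In {\em STOC}, 2021.

\bibitem[DY23]{dy23}
Sally Dong and Guanghao Ye.
Faster min-cost flow and approximate tree decomposition on bounded treewidth graphs.
arXiv:2308.14727, 2023.

\bibitem[Hoe63]{h63}
Wassily Hoeffding.
Probability inequalities for sums of bounded random variables.
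{\em Journal of the American Statistical Association}, 58(301), 1963.

\bibitem[Lit88]{l88}
Nick Littlestone.
Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm.
{\em Machine Learning}, 2(4), 1988.

\bibitem[LMR19]{lmr19}
Nathaniel Lahn, Deepika Mulchandani, and Sharath Raghvendra.
A graph theoretic additive approximation of optimal transport.
In {\em NeurIPS}, 2019.

\bibitem[MB83]{mb83}
David W. Matula and Leland L. Beck.
Smallest-last ordering and clustering and graph coloring algorithms.
{\em Journal of the ACM}, 30(3), 1983.

\bibitem[MW17]{mw17}
Cameron Musco and David P. Woodruff.
Sublinear time low-rank approximation of positive semidefinite matrices.
In {\em FOCS}, 2017.

\bibitem[Orl93]{o93}
James B. Orlin.
A faster strongly polynomial minimum cost flow algorithm.
{\em Operations Research}, 41(2), 1993.

\bibitem[SZ23]{sz23}
Zhao Song and Tianyi Zhou.
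Faster Sinkhorn's algorithm with small treewidth.
arXiv preprint, January 2023.

\bibitem[TN92]{tn92}
Takeshi Tokuyama and Jun Nakano.
Efficient algorithms for the Hitchcock transportation problem.
In {\em SODA}, 1992.

\bibitem[Wic26]{w26}
Alex Wice.
Maximum flow and minimum-cost flow in near-linear time.
arXiv:2612.21496, 2026.

\bibitem[Zem84]{z84}
Eitan Zemel.
An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems.
{\em Information Processing Letters}, 18(3), 1984.

\end{thebibliography}

\end{document}
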